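\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\supp}{supp}

\title{The Fewest Breakpoints of a Suboptimal \\ SVM Solution Path Are Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The suboptimal solution path algorithm of Karasuyama and Takeuchi saves breakpoints by relaxing the optimality conditions of the Support Vector Machine with a margin tolerance $\eps$ and a relative box tolerance $e$. We ask how close an efficient algorithm can come to the fewest linear segments of any continuous path that meets these conditions. For $n$ points, a constant range of the regularization parameter and tolerances in $(0,1/2]$, a fixed grid gives $O(\sqrt{n/(\eps e)})$ segments. We prove that, for every $\delta>0$, it is NP-hard to distinguish data sets that admit \emph{one} segment from data sets that need $(n/(\eps e))^{1/2-\delta}$. This holds for all constant tolerances in $(0,1/2]$, and for efficiently computable shrinking ones with $e\le n\eps$ and $\eps e\ge 2^{-\sqrt n}$. If one tolerance is zero and the other is a constant in $(0,1/2]$, the NP-hard gap grows to one versus $2^{n^{1-\delta}}$, and deciding whether a given number of segments suffices is PSPACE-complete.
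\end{abstract}

\section{Introduction}

A \emph{solution path algorithm} computes the Support Vector Machine (SVM) for a whole interval of the regularization parameter $C$ \citep{Hastie04}. The solution is piecewise linear in $C$. A linear system has to be updated at every \emph{breakpoint}, so the number of linear segments governs the cost.

\citet{KT11} proposed to save breakpoints by relaxing the optimality conditions. Margins may be off by $\eps$, and multipliers may leave the box $[0,C]$ by $eC$. Their algorithm produces a continuous path that meets the relaxed conditions at every $C$. At each breakpoint it chooses the next active set by solving a small convex quadratic program (QP). Their experiments, with $\eps=e$ between $0.001$ and $0.5$, show considerable savings.

The relaxation creates a new optimization problem. The exact weight vector is determined by the data, but many different paths meet the relaxed conditions. Let $\OPT$ be the least number of segments among them. One might hope that a better initial solution, direction or active set rule would come close to $\OPT$ on every data set. We show that this is not possible unless $\mathrm{P}=\mathrm{NP}$. For $n$ training points and $C\in[1,20]$, our results are as follows.

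\begin{itemize}
\item Let $\eps,e\in(0,1/2]$. A grid chosen without looking at the data gives $O(\sqrt{n/(\eps e)})$ segments (Theorem~\ref{thm:grid}). Our main result is that it is NP-hard to distinguish $\OPT=1$ from $\OPT\ge(n/(\eps e))^{1/2-\delta}$ (Theorem~\ref{thm:np}). The tolerances may be constants, or efficiently computable functions of $n$ with $e\le n\eps$ and $\eps e\ge2^{-\sqrt n}$. For constant tolerances, $1/2$ is therefore the optimal exponent of polynomial-time approximation, unless $\mathrm{P}=\mathrm{NP}$. If the path must start from a given exact solution, the gap holds with two segments in place of one.

\item Let one tolerance be zero and the other a constant in $(0,1/2]$. The case $e=0$ keeps the multipliers feasible, as decomposition solvers do. Then it is NP-hard to distinguish $\OPT=1$ from $\OPT\ge2^{n^{1-\delta}}$, and deciding whether $\OPT$ is at most a given number is PSPACE-complete (Theorem~\ref{thm:zero}).
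\end{itemize}

The hard instances use the linear kernel. For constant tolerances with $0<\eps<1/2$, the gaps in $\OPT$ also hold for the Gaussian kernel, on a rescaled range of $C$.

Earlier bounds on regularization paths concern the worst case. \citet{GJM12} gave exact SVM paths with $\Omega(2^{n/2})$ breakpoints, and \citet{MY12} proved an exponential bound for the Lasso. When accuracy $\epsilon$ is measured in objective value and the path may jump, $O(1/\sqrt{\epsilon})$ pieces suffice on a fixed range \citep{MY12,GMLS12}, and \citet{GMLS12} give a matching lower bound for their problem class. Theorem~\ref{thm:grid} is a grid argument of the same kind and serves as our benchmark. Comparisons with the best path of each instance are known in linear programming. The interior point method of \citet{ADLNV22} is within a polynomial factor of the fewest pieces of any curve in a wide neighborhood of the central path. Shortest simplex paths are NP-hard to find \citep{DKS22} and to approximate within any constant \citep{CS23}. We know of no earlier hardness result for the fewest breakpoints of an approximate regularization path.

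Our construction borrows two ideas. Repeated folding by absolute values comes from \citet{BN01}, and \citet{HLZ23} used it for a lower bound that survives perturbation. Stretching all but two features follows \citet{GJM12}.

\section{Suboptimal Paths for Support Vector Machine}

This section defines the paths that we count and gives the benchmark.

\subsection{Relaxed Optimality Conditions}

The data are $(x_i,y_i)$, $i=1,\ldots,n$, with feature vectors $x_i$ and labels $y_i\in\{-1,+1\}$. The SVM minimizes $\frac12\|w\|^2+C\sum_i\max\{0,1-y_i(w^\top x_i+\alpha_0)\}$. A \emph{solution at $C$} is a pair $(\alpha_0,\alpha)$ with $y^\top\alpha=0$. We write
\[
w=\sum_i\alpha_iy_ix_i,\qquad a_i=\alpha_i/C,\qquad r_i=y_i(w^\top x_i+\alpha_0)-1,
\]
and call $r_i$ the \emph{residual}. The solution \emph{fits} a partition $\pi=(\cO,\cM,\cI)$ of the points at tolerance $(\eps,e)$ if
\begin{equation}\label{eq:kkt}
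\begin{aligned}
i\in\cO&\ \Rightarrow\ r_i\ge-\eps, & a_i&\in[-e,0],\\
i\in\cM&\ \Rightarrow\ |r_i|\le\eps, & a_i&\in[-e,1+e],\\
i\in\cI&\ \Rightarrow\ r_i\le\eps, & a_i&\in[1,1+e].
\end{aligned}
\end{equation}
These are the conditions of \citet{KT11} with $\eps_1=\eps$ and $\eps_2=eC$. Section~\ref{sec:variants} treats other conventions for $\eps_2$. A solution is \emph{exact} if it fits some partition at tolerance $(0,0)$.

Throughout, $\eps,e\le1/2$, and all inputs and tolerances are rational. In each case of \eqref{eq:kkt} we have $a_i(1+r_i)\le9/4$. Hence
\begin{equation}\label{eq:norm}
\|w\|^2=C\sum_ia_i(1+r_i)\le\tfrac94\,nC .
\end{equation}

\subsection{Number of Segments}

An \emph{$(\eps,e)$-path} with $L$ segments is a continuous map from $[C_0,C_L]$ to solutions, with nodes $0<C_0<\cdots<C_L$. On each segment $[C_{j-1},C_j]$ the map must be affine and fit a single partition at tolerance $(\eps,e)$. We let $\OPT$ be the least $L$ for the range $[1,20]$, or $\infty$ if there is no path.

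For a fixed partition, \eqref{eq:kkt} is a system of linear inequalities in $(C,\alpha_0,\alpha)$. So \emph{two solutions at different values of $C$ can be joined by a segment if and only if they fit a common partition}. In particular, a shortest path never repeats a partition and has at most $3^n$ segments.

\begin{thm}\label{thm:grid}
Let $\eps,e\in(0,1/2]$. Every data set has an $(\eps,e)$-path on $[1,20]$ with $O(\sqrt{n/(\eps e)})$ segments. Its nodes form a uniform grid, and the solution at each node is obtained from one convex QP.
\end{thm}

Appendix~\ref{app:grid} gives the short proof. Convex QPs are solvable in polynomial time \citep{KTK80}, so each node takes polynomial time.

\section{Hard Data Sets}\label{sec:construction}

We now encode a Boolean formula in a data set. One coordinate of the classifier, the \emph{clock} $v$, is forced to advance as $C$ grows. Each literal $\lambda$ has a coordinate $z_\lambda$. The tolerance lets a path raise $z_\lambda$ or $z_{\bar\lambda}$, but never both. Finally, certain linear forms in these coordinates cannot cross a given interval without causing many breakpoints. A short path has to raise literals that keep these forms from crossing.

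\subsection{Construction}

We fix a scale $\Lambda_\zeta>0$ for each feature and call $\zeta=\Lambda_\zeta w_\zeta$ a \emph{coordinate}. A training point is specified by its label and a linear form $g_i$ in the coordinates. Its features are $x_{i\zeta}=y_i\Lambda_\zeta\,\partial g_i/\partial\zeta$, so that $y_iw^\top x_i=g_i$. With $b=-1-\alpha_0$, we get
\begin{equation}\label{eq:res}
r_i=g_i+b\quad(y_i=-1),\qquad r_i=g_i-2-b\quad(y_i=+1).
\end{equation}
The identity $w=\sum_i\alpha_iy_ix_i$ becomes one \emph{balance equation} per coordinate:
\begin{equation}\label{eq:bal}
\frac{\zeta}{C\Lambda_\zeta^2}=\sum_ia_i\frac{\partial g_i}{\partial\zeta}.
\end{equation}
We call the $i$-th term on the right the \emph{force} of point $i$ on $\zeta$.

\paragraph{Input.}
We are given at most $\nu$ Boolean variables. An assignment is identified with its set of true literals. The main coordinates are the clock $v$, a reference $h$, and one $z_\lambda$ per literal. We are also given at most $\nu$ \emph{test forms}
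\[
\ell=\kappa v+\kappa'h-\sum_{\lambda\in\Gamma}z_\lambda,
\qquad|\kappa|\le1,\quad|\kappa'|\le5,\quad|\Gamma|\le3 .
\]
The \emph{reading} of $\ell$ is $\ell/h$. The parameters are $\eps,e\in(0,1/2]$, an integer $k\ge1$, and a power of two $N\ge2^k$. Put
\begin{gather*}
S=4k\eps N,\qquad\eta=eS/4,\qquad\phi_k=eS/3,\\
S_j=\max\{S,5\phi_j\},\qquad\phi_{j-1}=(2+e)\phi_j+3eS_j\qquad(j=k,\ldots,1),\\
\Phi=12\nu\phi_0N/2^k,\qquad S'=\max\{S,20\Phi\},\qquad\mu=\lceil\sqrt{10\Phi}\,\rceil^2 .
\end{gather*}
Note that $\eta\le\Phi/2$ and $\Phi\le\mu/10$.

\paragraph{Probes.}
Divide $[0,1]$ into $N/2^k$ equal intervals. For each test form $\ell$ and each interval, with midpoint $c$, we create a \emph{probe}. It has its own coordinates $s_1,\ldots,s_k$ and uses the linear forms
\[
u_1=\ell-ch,\qquad u_{j+1}=s_j-2^{k-j-1}h/N\quad(1\le j<k).
\]
Its points will enforce $s_j\approx|u_j|$. As a result, $u_k$ changes sign many times when the reading crosses the interval.

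\paragraph{Points.}
The data set contains the following points. Each \emph{load} presses a coordinate down against its \emph{stops}.
\begin{center}
\begin{tabular}{l|ccl}
points & number & label & form $g_i$\\\hline
reference & $3\mu$ & $+1$ & $h$\\
clock & $40\mu$ & $+1$ & $v/40$\\
stop of literal $\lambda$ & 1 & $-1$ & $S'z_\lambda$\\
load of literal $\lambda$ & 1 & $+1$ & $-2\Phi z_\lambda$\\
stops of level $j$ of a probe & 2 & $-1$ & $S_j(s_j-u_j)$, \ $S_j(s_j+u_j)$\\
load of level $j$ of a probe & 1 & $+1$ & $-\phi_js_j$
\end{tabular}
\end{center}
We add one of two kinds of \emph{control points}, which let a path raise literals.
\begin{description}
\item[Margin control,] with control tolerance $(\eps_0,0)$, $\eps_0>0$. For each literal $\lambda$, add $\lceil120\Phi/\eps_0\rceil$ negative points with form $\eps_0(z_\lambda-z_{\bar\lambda})/30$.
\item[Box control,] with control tolerance $(0,e_0)$, $e_0>0$. Add a coordinate $h'$ and $\lceil81\nu\Phi\rceil$ positive points with form $h'$. For each literal $\lambda$, add one negative point with form $(4\Phi/e_0)(20h'-z_\lambda+z_{\bar\lambda})$.
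\end{description}
Let $n'$ be the number of points so far. We finish with $2n'$ positive and at least $5n'$ negative \emph{anchors}, all with form $0$. Any total $n\ge8n'$ can be reached in this way. The coordinates $h$ and $v$ have scale $\mu^{-1/2}$, and all others have scale $\Lambda=\lceil200n/\eta\rceil$. The data are rational, and they can be written down in time polynomial in $n$ and the bit length of the input.

\begin{lem}\label{lem:size}
We have $n'=O(\nu+\nu\Phi+\nu kN/2^k)$, where for margin control the constant depends on $\eps_0$. Always $\phi_0\le10^kS$. If $k=1$ or $20e2^k\le1$, then $\Phi\le192\,\nu k\eps eN^2$.
\end{lem}

\begin{proof}
The count follows from $\mu\le20\Phi+2$. We have $S_k=S$ and $\phi_{j-1}\le2S_j$. Thus $S_{j-1}\le10S_j$, which gives the second claim.

For the third, it suffices to show $\phi_0\le4\cdot2^keS$. This is immediate for $k=1$. Suppose $20e2^k\le1$, so that $(2+e)^k\le\frac65\,2^k$. If $S_j=S$, then $\phi_{j-1}+3eS\le(2+e)(\phi_j+3eS)$. So $S_k=\cdots=S_j=S$ implies
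\[
\phi_{j-1}\le\tfrac{10}3(2+e)^keS\le4\cdot2^keS\le S/5 .
\]
Then $S_{j-1}=S$ as well, and the induction continues down to $\phi_0$.
\end{proof}

\subsection{Properties of Every Path}

Write $\clip(t)=\min\{1,\max\{0,t\}\}$. A quantity \emph{varies by at most $d$} on a set if any two of its values there differ by at most $d$.

\begin{lem}\label{lem:sound}
With either control, every $(\eps,e)$-path on $[1,20]$ has the following properties.
\begin{enumerate}
\item[(a)] Everywhere $1\le h\le3$ and $0.9C\le v\le1.6C$. In particular $0<v/h\le32$, with $v/h\le1.6$ at $C=1$ and $v/h\ge6$ at $C=20$.
\item[(b)] Each segment has an assignment whose false literals satisfy $|z_\lambda|\le1/(2N)$ on the whole segment.
\item[(c)] On each segment, $\clip(\ell/h)$ varies by at most $4/N$ for every test form $\ell$.
\end{enumerate}
\end{lem}

The idea is that the multipliers of each pair of stops have a sum strictly between $0$ and $1/2$, however the tolerances are used. One stop of the pair must then lie in $\cM$. For a pair of literals this selects a truth value, and in a probe it selects the sign of $u_j$. See Appendix~\ref{app:sound} for the proof.

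\subsection{Solutions for Short Paths}

Let $z=(z_\lambda)$ have entries in $[0,30]$, and let $C\in[1,20]$. We call $(C,z)$ \emph{clear} if every test form is negative at $h=2$ for all $v\in[0.9C,1.1C]$. At a clear pair every reading lies below the probed interval, so the probes can keep one partition.

\begin{lem}\label{lem:complete}
There are partitions $\pi_T$, indexed by sets $T$ of literals, with the following properties.
\begin{enumerate}
\item[(a)] Let $(C,z)$ be clear, and let $\sigma\supseteq\supp z$ be an assignment. There is a solution $U(C,z,\sigma)$ at $C$ that fits $\pi_T$ at the control tolerance for every $T$ with $\supp z\subseteq T\subseteq\sigma$.
\item[(b)] If $(1,0)$ is clear, every exact solution at $C=1$ fits $\pi_\emptyset$ at tolerance $(0,0)$.
\end{enumerate}
\end{lem}

We prove this in Appendix~\ref{app:complete}. Below, $z^T$ denotes the vector with entries $30$ on $T$ and $0$ elsewhere.

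\section{Analysis}

We now choose test forms and parameters. Fix $\delta\in(0,1/2)$. In all reductions we take $\nu$ sufficiently large and set $n=\nu^{\lceil2/\delta\rceil}$, so that $\nu\le n^{\delta/2}$.

\subsection{Two Positive Tolerances}

Call a data set \emph{easy} at a given tolerance if it has a path on $[1,20]$ with one segment, and every exact solution at $C=1$ starts such a path with two segments.

\begin{thm}\label{thm:np}
Let $\eps=\eps(n)$ and $e=e(n)$ take values in $(0,1/2]$ and be computable in time polynomial in $n$. Assume $e\le n\eps$ and $\eps e\ge2^{-\sqrt n}$ for all large $n$. It is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(i)] The data set is easy at tolerance $(0,2^{-n})$, and $\OPT=1$.
\item[(ii)] $\OPT\ge(n/(\eps e))^{1/2-\delta}$.
\end{enumerate}
If $\eps$ is constant, the tolerance in (i) can be replaced by $(\eps_0,0)$ for any fixed $\eps_0\in(0,\eps]$.
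\end{thm}

\begin{proof}
We reduce from 3-SAT with at most $\nu$ variables and at most $\nu$ clauses. Each clause $\Gamma$ gets the test form
\[
\ell_\Gamma=v-2h-\sum_{\lambda\in\Gamma}z_\lambda .
\]
We use box control with $e_0=2^{-n}\le e$, or margin control for the last claim.

\emph{Satisfiable formulas.}
Let $\sigma$ be a satisfying assignment. Then $(C,z^\sigma)$ is clear for every $C$, because $\ell_\Gamma\le22-4-30$. The solutions $U(1,z^\sigma,\sigma)$ and $U(20,z^\sigma,\sigma)$ both fit $\pi_\sigma$, which gives a path with one segment. The pairs $(1,0)$ and $(2,0)$ are also clear. So any exact solution at $C=1$ can be joined to $U(2,0,\sigma)$ using $\pi_\emptyset$, and from there to $U(20,z^\sigma,\sigma)$ using $\pi_\sigma$.

\emph{Unsatisfiable formulas.}
Take any segment of an $(\eps,e)$-path. Its assignment from Lemma~\ref{lem:sound}(b) falsifies some clause $\Gamma$. On this segment the reading of $\ell_\Gamma$ is within $3/(2N)$ of $v/h-2$. By Lemma~\ref{lem:sound}(c), $\clip(v/h-2)$ varies there by at most $7/N$. By Lemma~\ref{lem:sound}(a), it equals $0$ at $C=1$ and $1$ at $C=20$. Therefore
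\begin{equation}\label{eq:gap}
\OPT\ge N/7 .
\end{equation}

\emph{Parameters.}
Let $H=\sqrt{n/(\eps e)}$ and $J=\lfloor\log_2H\rfloor$. Let $N$ be the largest power of two not exceeding $2^J/(\nu J^2)$. Since $\nu\le H^\delta$, for large $n$ we have
\[
N/7\ge H/(28\nu J^2)\ge H^{1-2\delta},
\]
which is the bound in (ii). Let $k$ be the largest positive integer with $2^k\le\min\{N,1/(20e)\}$, or $k=1$ if there is none. Then $k\le J$ and $N/2^k\le1+40eN$. Lemma~\ref{lem:size} gives
\[
\nu\Phi\le192\,n/J^3,\qquad\nu kN/2^k\le\nu J+40eH/J .
\]
The assumptions imply $J=O(\sqrt n)$ and $eH=\sqrt{ne/\eps}\le n$. Also $\nu\le n^{1/4}$ and $J\to\infty$. Hence $n'=o(n)$, and the data set can be completed to exactly $n$ points.
\end{proof}

\begin{cor}
In the setting of Theorem~\ref{thm:np}, let $1/(\eps e)$ be polynomially bounded. Consider an algorithm that outputs $(\eps,e)$-paths in time polynomial in the input size and the number of segments. Unless $\mathrm{P}=\mathrm{NP}$, it uses at least $(n/(\eps e))^{1/2-\delta}$ segments on infinitely many data sets with $\OPT=1$.
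\end{cor}

\begin{proof}
Otherwise we could separate the two cases by running it for polynomial time and checking whether it has returned a path with fewer segments.
\end{proof}

Theorem~\ref{thm:grid} attains the ratio $O(\sqrt{n/(\eps e)})$, so the exponent cannot be raised. The corollary covers every efficient choice of initial solution, direction and active set update. It holds although the short path uses a much smaller tolerance than the algorithm is allowed.

\subsection{One Tolerance Equal to Zero}

When one tolerance vanishes, a shortest path can be long enough to walk through exponentially many assignments. We use the following result of \citet{GKMP09}. Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether they are \emph{connected}, that is, joined by a sequence of satisfying assignments that changes one variable at a time.

\begin{thm}\label{thm:zero}
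Let one of $\eps,e$ be zero and the other a constant in $(0,1/2]$.
\begin{enumerate}
\item[(a)] It is NP-hard to distinguish data sets that are easy at tolerance $(\eps,e)$ from data sets with $\OPT\ge2^{n^{1-\delta}}$.
\item[(b)] It is PSPACE-hard to distinguish $\OPT\le2^{n^\delta}$ from $\OPT\ge2^{n^{1-\delta}}$.
\item[(c)] Deciding $\OPT\le L$, with $L$ given in binary, is PSPACE-complete.
\end{enumerate}
\end{thm}

\begin{proof}
Let $k=\lceil n^{1-\delta}\rceil+10$ and $N=2^k$, where we may assume that $\delta$ is rational. In the construction we replace the zero tolerance by a tiny positive one.
\begin{itemize}
\item If $e=0$, use $1/(192\nu kN^2)$ in its place, and margin control with $\eps_0=\eps$.
\item If $\eps=0$, use $1/(48\nu kN10^k)$ in its place, and box control with $e_0=2^{-n}$.
\end{itemize}
Lemma~\ref{lem:size} gives $\Phi\le1$ in both cases, so $n'=O(\nu k)=o(n)$. Lemma~\ref{lem:sound} applies to all $(\eps,e)$-paths, since they also meet the enlarged tolerance. The solutions of Lemma~\ref{lem:complete} meet the original tolerance. Part (a) now follows from the reduction in Theorem~\ref{thm:np} and from \eqref{eq:gap}.

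For (b), take a 3-CNF formula with satisfying assignments $\sigma$ and $\sigma'$. We may assume that no clause contains both literals of a variable. Choose $\nu$ large enough to allow the test forms
\begin{gather*}
3h-v-z_\lambda\quad(\lambda\in\sigma),\qquad v-5h-z_\lambda\quad(\lambda\in\sigma'),\\
\frac h2-\sum_{\lambda\in\Gamma}z_\lambda\quad\text{and}\quad
\frac h2-\frac v{100}-\sum_{\lambda\in\Gamma}z_\lambda\quad(\Gamma\text{ a clause}).
\end{gather*}

\emph{Connected assignments give a short path.}
The pairs $(1,z^\sigma)$ and $(20,z^{\sigma'})$ are clear. So is $(C,z^T)$ whenever $C\in[7,9]$ and $T$ meets every clause, because then $6<v<10$. Let $\sigma_1,\sigma_2$ be consecutive assignments of a shortest connecting sequence. The set $T=\sigma_1\cap\sigma_2$ meets every clause. At increasing values of $C$ in $[7,9]$, visit
\[
U(\cdot,z^{\sigma_1},\sigma_1),\quad U(\cdot,z^T,\sigma_1),\quad
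U(\cdot,z^T,\sigma_2),\quad U(\cdot,z^{\sigma_2},\sigma_2).
\]
Neighbors in this list share the partitions $\pi_{\sigma_1}$, $\pi_T$ and $\pi_{\sigma_2}$, respectively. Do this for each step of the sequence. Add a first segment from $U(1,z^\sigma,\sigma)$ and a last one to $U(20,z^{\sigma'},\sigma')$. This gives $\OPT\le3\cdot2^\nu\le2^{n^\delta}$.

\emph{A short path connects the assignments.}
Suppose a path has fewer than $N/1000$ segments. On a segment whose assignment is not $\sigma$, some $\lambda\in\sigma$ is false. By Lemma~\ref{lem:sound}, $\clip(3-v/h)$ then varies by at most $5/N$ on that segment. This quantity falls from $1$ to $0$ along the path, so some segment has assignment $\sigma$. The same argument with $\clip(v/h-5)$ shows that some segment has assignment $\sigma'$.

Let $\sigma_1,\sigma_2$ be the assignments of two adjacent segments. Suppose that a clause $\Gamma$ misses $\sigma_1\cap\sigma_2$. At the common node, $|z_\lambda|\le1/(2N)$ for all $\lambda\in\Gamma$. Both readings of $\Gamma$ therefore lie in $[0.17,0.51]$ at that node. Each clipped reading varies by at most $0.004$ over the entire path, so neither reading leaves $(0,1)$. Their difference $v/(100h)$ thus varies by at most $0.008$. But by Lemma~\ref{lem:sound}(a) it increases by at least $0.044$, a contradiction.

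Hence every assignment containing $\sigma_1\cap\sigma_2$ is satisfying, and $\sigma_1$ is connected to $\sigma_2$. It follows that $\sigma$ is connected to $\sigma'$. If they are not connected, we conclude that $\OPT\ge N/1000\ge2^{n^{1-\delta}}$.

Part (c) follows from (b) and the membership proof in Appendix~\ref{app:member}.
\end{proof}

\subsection{Other Conventions and Kernels}\label{sec:variants}

\paragraph{Box tolerance.}
\citet{KT11} state their conditions with an absolute $\eps_2$. In their experiments, $\eps_2$ is $e$ times the value of $C$ at the previous breakpoint. On $[1,20]$, both this rule and the constant $\eps_2=e$ lie between $eC/20$ and $eC$. Our lower bounds allow $eC$, and our short paths need at most $eC/20$. Theorem~\ref{thm:grid} can be applied with $e/20$. So all three theorems hold under either convention.

\paragraph{Direction of a segment.}
With margin control, the single segment in Theorem~\ref{thm:np} has $\alpha_i=0$ on $\cO$, $\alpha_i=C$ on $\cI$, and constant residuals on $\cM$ (see Appendix~\ref{app:complete}). Its direction therefore solves the linear system used by \citet{KT11}, which is singular here because points are repeated. The gap thus remains if segments are required to solve that system.

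\paragraph{Gaussian kernel.}
Let $\eps\in(0,1/2)$ and $e\in[0,1/2]$ be constants. A wide Gaussian kernel imitates the linear one \citep{KL03}, and we quantify this as follows. If all $\|x_i\|^2\le D$, then
\[
\bigl|\exp(-\gamma\|x_i-x_j\|^2)-1+\gamma\|x_i-x_j\|^2\bigr|\le8\gamma^2D^2 .
\]
Map solutions for the linear kernel to solutions for the Gaussian kernel by the linear bijection
\[
(C,\alpha,\alpha_0)\mapsto\Bigl(\frac C{2\gamma},\ \frac\alpha{2\gamma},\ \alpha_0+\frac12\sum_j\alpha_jy_j\|x_j\|^2\Bigr).
\]
It preserves each $a_i$. Since $y^\top\alpha=0$ and $|\alpha_j|\le30$, it changes each residual by at most $120n\gamma D^2$. Choose $\gamma$ so that this is at most $\min\{\eps/2,1/2-\eps\}$. Run the reductions with margin tolerance $1/2$, margin control $\eps_0=\eps/2$, and $\delta/2$ in place of $\delta$. The gaps in $\OPT$ of Theorems~\ref{thm:np} and~\ref{thm:zero} then hold for the Gaussian kernel on $[1/(2\gamma),10/\gamma]$, with $\gamma$ part of the input.

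\section{Conclusion}

Relaxing the optimality conditions can remove every breakpoint of a long SVM path, but recognizing when it does is NP-hard. For constant tolerances in $(0,1/2]$, no efficient algorithm has a better approximation exponent than a fixed grid, unless $\mathrm{P}=\mathrm{NP}$. When exactly one of the tolerances is set to zero, the problem is PSPACE-complete. These results concern continuous paths and use data with repeated points and very different feature scales. It remains open which assumptions on the data allow a nearly shortest path to be found efficiently.

\appendix
\section*{Appendix}

The remaining proofs follow in the order of their statements.

\section{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

We smooth the hinge loss. Let $\chi$ be the piecewise linear function through
\[
(-\eps,1+e),\quad(-\eps/2,1),\quad(\eps/2,0),\quad(\eps,-e)
\]
that is constant on each side of $[-\eps,\eps]$. Let $G'=-\chi$. Then $G$ is convex, piecewise quadratic and coercive. So $\frac12\|w\|^2+C\sum_iG(r_i)$ has a minimizer $(w,\alpha_0)$, which can be found by a convex QP. By stationarity, $a_i=\chi(r_i)$ defines a solution at $C$ with this $w$. In \eqref{eq:kkt}, point $i$ may be placed in $\cI$ if $r_i\le-\eps/2$, in $\cM$ if $|r_i|\le\eps$, and in $\cO$ if $r_i\ge\eps/2$.

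Take such solutions at $1\le C<C'$, and let $\Delta=w'-w$. Using $y^\top a=y^\top a'=0$ and \eqref{eq:norm},
\begin{align*}
\sum_i(a_i-a_i')(r_i'-r_i)
&=\Bigl(\frac1C-\frac1{C'}\Bigr)w^\top\Delta-\frac{\|\Delta\|^2}{C'}\\
&\le\frac{(C'-C)^2}{4C^2C'}\|w\|^2\le\frac9{16}\,n(C'-C)^2 .
\end{align*}
Every term on the left is nonnegative, since $\chi$ is nonincreasing. Suppose no set can hold point $i$ in both solutions. Then the interval between $r_i$ and $r_i'$ contains $[-\eps,-\eps/2]$ or $[\eps/2,\eps]$, so its term is at least $\eps e/2$. This is impossible when $C'-C\le\frac12\sqrt{\eps e/n}$. On a grid this fine, consecutive solutions fit a common partition and can be joined. \qed

\section{Proof of Lemma~\ref{lem:sound}}\label{app:sound}

Consider a solution at $C\in[1,20]$ and a partition that it fits. For a coordinate $\zeta$ of scale $\Lambda$, denote the left side of \eqref{eq:bal} by $\rho(\zeta)$. By \eqref{eq:norm},
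\[
|\rho(\zeta)|\le\|w\|/(C\Lambda)\le\eta .
\]

\paragraph{Bias.}
The $n'$ points other than anchors contribute at most $1.5n'$ in absolute value to $y^\top a=0$. So the $a_i$ of the negative anchors sum to at most $3n'+1.5n'<5n'$. One of these anchors is therefore outside $\cI$, and $b\ge-\eps$. By \eqref{eq:res}, all positive anchors then lie in $\cI$. The sum over the negative anchors is thus at least $2n'-1.5n'>0$. One of them is outside $\cO$, and $b\le\eps$.

From $|b|\le\eps\le1/2$ and \eqref{eq:res} we obtain three rules.
\begin{enumerate}
\item[(R1)] A positive point lies in $\cI$ if $g_i<1$, and in $\cO$ if $g_i>3$.
\item[(R2)] A negative point has $g_i\ge-2\eps$ if it is outside $\cI$, and $|g_i|\le2\eps$ if it is in $\cM$.
\item[(R3)] If $a_i+a_{i'}<1/2$, neither point is in $\cI$. If also $a_i+a_{i'}>0$, one of them is in $\cM$.
\end{enumerate}
The last rule uses only \eqref{eq:kkt} and $e\le1/2$.

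\paragraph{Probes.}
In one probe, let $a_j^+$ and $a_j^-$ belong to the stops with forms $S_j(s_j-u_j)$ and $S_j(s_j+u_j)$, and let $a_j^\circ$ belong to the load. Put
\[
t_j=S_j(a_j^++a_j^-),\qquad d_j=S_j(a_j^+-a_j^-),\qquad d_{k+1}=0 .
\]
The balance equation of $s_j$ is
\begin{equation}\label{eq:probe}
t_j=\phi_ja_j^\circ+d_{j+1}+\rho(s_j).
\end{equation}
We show by downward induction that
\begin{equation}\label{eq:ind}
|d_{j+1}|+\eta<\phi_j\qquad(j=k,\ldots,0).
\end{equation}
This holds for $j=k$. Assume it for some $j\ge1$. Then $t_j<(2+e)\phi_j\le S_j/2$. By (R3) and (R2), $s_j\ge|u_j|-2\eps/S_j$. The form of the load is therefore at most $2\eps/5$, and $a_j^\circ\ge1$ by (R1). Now \eqref{eq:probe} gives $t_j>0$. So one stop of level $j$ lies in $\cM$, and
\begin{equation}\label{eq:abs}
\bigl|s_j-|u_j|\bigr|\le2\eps/S .
\end{equation}
Since $a_j^\pm\ge-e$, we have $|d_j|\le t_j+2eS_j$. Hence $|d_j|+\eta<(2+e)\phi_j+3eS_j=\phi_{j-1}$, which completes the induction.

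The force of this probe on a main coordinate $\zeta$ is $-\sum_jd_j\,\partial u_j/\partial\zeta$. Each derivative is at most $6$ in absolute value. Also $\sum_j|d_j|\le2\phi_0$, because $\phi_{j-1}\ge2\phi_j$. There are at most $\nu N/2^k$ probes. So their total force $F(\zeta)$ satisfies
\begin{equation}\label{eq:force}
|F(\zeta)|\le\Phi\le\mu/10\qquad(\zeta=h,\ v,\ z_\lambda).
\end{equation}

\paragraph{Part (a).}
The balance equations of $h$ and $v$ are
\begin{equation}\label{eq:hv}
\frac{\mu h}C=\sum_{\text{reference}}a_i+F(h),\qquad
\frac{\mu v}C=\frac1{40}\sum_{\text{clock}}a_i+F(v).
\end{equation}
If $h>3$, the reference points lie in $\cO$, and the first equation gives $3\mu/20<\mu/10$. If $h<1$, they lie in $\cI$, and it gives $\mu>2.9\mu$. Hence $1\le h\le3$. The second equation gives $v\le1.6C\le32$. By (R1) the clock points then lie in $\cI$, so $v\ge0.9C$.

\paragraph{Part (b).}
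Let $a_\lambda$ and $a_\lambda^\circ$ belong to the stop and the load of $\lambda$. Add the balance equations of $z_\lambda$ and $z_{\bar\lambda}$. The forces of the control points cancel, and we obtain
\[
\bigl|S'(a_\lambda+a_{\bar\lambda})-2\Phi(a_\lambda^\circ+a_{\bar\lambda}^\circ)\bigr|\le2\Phi+2\eta\le3\Phi .
\]
Thus $a_\lambda+a_{\bar\lambda}\le9\Phi/S'<1/2$. By (R3) and (R2), both coordinates are at least $-2\eps/S'$. By (R1) both loads lie in $\cI$, which gives $a_\lambda+a_{\bar\lambda}>0$. So one of the two stops lies in $\cM$.

The partition is fixed on a segment. For each variable, choose a literal whose stop is in $\cM$ and declare it false. By (R2), it satisfies $|z_\lambda|\le2\eps/S\le1/(2N)$ on the whole segment.

\paragraph{Part (c).}
For a probe with midpoint $c$, define functions of the reading $\xi=\ell/h$ by
\[
\psi_1(\xi)=N(\xi-c),\qquad\psi_{j+1}(\xi)=|\psi_j(\xi)|-2^{k-j-1}.
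\]
On the interval of the probe, $\psi_j$ takes the values $\pm2^{k-j}$ alternately at consecutive multiples of $2^{k-j+1}/N$, and is linear in between. This is clear for $j=1$ and follows for larger $j$ by induction. In particular, $\psi_k$ takes both values $1$ and $-1$ at any two consecutive multiples of $2/N$ in the interval.

By \eqref{eq:abs}, $|u_k-h\psi_k(\xi)/N|\le2(k-1)\eps/S$. On a segment, one fixed stop of level $k$ lies in $\cM$. Suppose it has the form $S_k(s_k-u_k)$. Then (R2), applied to both stops, gives $u_k\ge-2\eps/S$. Therefore
\[
\psi_k(\xi)\ge-\frac{2k\eps N}{Sh}\ge-\frac12
\]
on the whole segment. If it is the other stop, then $\psi_k(\xi)\le1/2$ in the same way.

Any two consecutive multiples of $2/N$ in $[0,1]$ lie in the interval of one probe. So the reading cannot take both values on one segment. The reading is continuous, and (c) follows. \qed

\section{Proof of Lemma~\ref{lem:complete}}\label{app:complete}

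\paragraph{Coordinates and partitions.}
Let $(C,z)$ be clear. Set $b=0$ and $h=2$, and for box control $h'=2$. Let $v\in[0.9C,1.1C]$ be arbitrary for now, and put $s_j=|u_j|$ in every probe. Since $\ell<0$, we have $u_1<-2^{k-1}h/N$. By induction, $u_j>2^{k-j}h/N$ for $j\ge2$. So exactly one stop of each level has residual zero, and which one does not depend on $C$, $z$ or $v$. All coordinates lie in $[0,200]$. Hence $0\le\rho(\zeta)\le\eta$ for those of scale $\Lambda$.

The partition $\pi_T$ is defined as follows.
\begin{itemize}
\item $\cI$ contains the loads, the clock points and the positive anchors.
\item $\cO$ contains the probe stops with positive residual, the stops of the literals in $T$, and the negative points of the box control.
\item $\cM$ contains all remaining points.
\end{itemize}
Let $\supp z\subseteq T$. By \eqref{eq:res}, residuals are negative on $\cI$ and nonnegative on $\cO$. On $\cM$ they are zero, except for the margin control points. Those have $|r_i|\le\eps_0$, with a value that depends only on $z$.

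\paragraph{Part (a).}
It remains to choose multipliers that satisfy \eqref{eq:bal} and $y^\top a=0$. Set $a_i=1$ on $\cI$. Set $a_i=0$ for the probe stops in $\cO$, for the stops of the literals in $\sigma$, and for the control points of the literals outside $\sigma$.

\emph{Probes.}
Solve \eqref{eq:probe} for $t_k,\ldots,t_1$ in turn, assigning $t_j/S_j$ to the stop in $\cM$. If \eqref{eq:ind} holds at $j$, then $0<t_j<2\phi_j<S_j$ and $|d_j|=t_j$. So it also holds at $j-1$. All these multipliers lie in $[0,1]$, and \eqref{eq:force} holds again.

\emph{Clock and reference.}
The total probe force on the clock depends continuously on the value of $v$ and is at most $\mu/10$ in absolute value. By the intermediate value theorem, some $v\in[0.9C,1.1C]$ satisfies the second equation in \eqref{eq:hv}. Fix this $v$. The first equation requires a total of $2\mu/C-F(h)\in[0,3\mu]$ from the reference points, and we divide it equally.

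\emph{Literals.}
For $\lambda\in\sigma$, put
\[
\tau_\lambda=2\Phi-F(z_\lambda)+\rho(z_\lambda)\in[0,4\Phi].
\]
We let the control points of $\lambda$ exert the force $\tau_\lambda$ on $z_\lambda$, and hence $-\tau_\lambda$ on $z_{\bar\lambda}$. This balances $z_\lambda$. For margin control, their multipliers must sum to $30\tau_\lambda/\eps_0$, which is possible with values in $[0,1]$. For box control, the multiplier is $-e_0\tau_\lambda/(4\Phi)\in[-e_0,0]$. In that case $h'$ is balanced by a total of $20\sum_{\lambda\in\sigma}\tau_\lambda+\rho(h')\in[0,81\nu\Phi]$ on the points with form $h'$. The coordinate $z_{\bar\lambda}=0$ is balanced by giving its stop the multiplier
\[
\bigl(2\Phi-F(z_{\bar\lambda})+\tau_\lambda\bigr)/S'\in[0,1].
\]

\emph{Bias.}
All multipliers chosen so far have $|a_i|\le1$. So $y^\top a=0$ requires a total in $[n',3n']$ from the negative anchors, and we divide it equally.

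This defines $U(C,z,\sigma)$. It does not depend on $T$, and it fits $\pi_T$ at the control tolerance whenever $\supp z\subseteq T\subseteq\sigma$.

\paragraph{Part (b).}
Repeat the construction with $C=1$ and $z=0$, but take every $\tau_\lambda=0$ and give the stop of every literal $\lambda$ the multiplier $(2\Phi-F(z_\lambda))/S'\in[0,1]$. The result is an exact solution. Its residuals are positive, zero and negative exactly on the sets $\cO$, $\cM$ and $\cI$ of $\pi_\emptyset$.

Every exact solution at $C=1$ has the same $w$, because the SVM objective is strictly convex in $w$. It also has $b=0$, by the bias argument of Appendix~\ref{app:sound} at tolerance $(0,0)$. So it has the same residuals, and it fits $\pi_\emptyset$. \qed

\section{Membership in PSPACE}\label{app:member}

For partitions $\pi$ and $\pi'$, let $R(\pi,\pi')$ be the set of $C\in[1,20]$ at which some solution fits both. It is the projection of a rational polyhedron. So it is empty or a closed interval with endpoints of polynomial bit length, computable by linear programming. A path with $L$ segments exists if and only if there are partitions $\pi_1,\ldots,\pi_L$ and numbers $1=C_0<\cdots<C_L=20$ with
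\[
C_j\in R(\pi_j,\pi_{j+1})\qquad(j=0,\ldots,L),
\]
where $\pi_0=\pi_1$ and $\pi_{L+1}=\pi_L$.

Sort the endpoints of all the intervals $R(\pi,\pi')$. Nodes lying strictly between two consecutive endpoints can be respaced evenly without affecting any condition. So we may assume that each $C_j$ has bit length polynomial in the input size and $\log L$. A nondeterministic machine can guess the partitions and nodes one at a time, keeping only the latest ones and a counter. By Savitch's theorem, deciding $\OPT\le L$ is in PSPACE. \qed

\end{document}
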